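# Certifying Local Minima of Group Cardinality Constrained Logistic Regression with One Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main convergence theorem of Zhang, Kwon and Pohl (2017). The theorem concerns Penalty Decomposition for logistic regression with at most $r$ nonzero groups of weights. It states that, if the penalty subproblems are solved with vanishing gradient error, every accumulation point with exactly $r$ nonzero groups is a local minimum point. Earlier proofs show that the limit is feasible, then that it is stationary, and finally that stationarity implies local minimality. We instead apply convexity at the iterates, before passing to the limit. The resulting inequality yields feasibility and local minimality together. It needs no optimality conditions and also applies to nonsmooth convex losses.

## 1. Introduction

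A recurring task in the analysis of image sequences is to classify subjects from a few features that are shared by all time points. Zhang, Kwon and Pohl (2017) model this task as logistic regression with a bound on the number of nonzero rows of a weight matrix. They solve it by extending the Penalty Decomposition (**PD**) method of Lu and Zhang (2013). Their main result, Theorem A.8, guarantees that accumulation points of PD that attain the bound are local minimum points. In this article, we derive that guarantee from a single application of the tangent inequality for convex functions.

Existing analyses of PD go through stationarity of the limit. Lu and Zhang (2013) and Zhang et al. (2017) obtain feasibility from a restart rule, extract convergent subsequences of index sets and multipliers, and then apply a sufficient optimality condition. Lapucci et al. (2021) treat inexact PD when cardinality is the only constraint. Kanzow and Lapucci (2023) treat general geometric constraints and need no restart rule. A recent safeguarded variant is also analyzed through stationarity (Mousavi et al., 2026).

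The shortest proof we know how to assemble from this literature, after removing everything that the present problem does not need, has three parts:

1. Divide the gradient equation by the penalty parameter and take a limit to obtain feasibility (Kanzow and Lapucci, 2023, Proposition 3.2).
2. Take a second limit of that equation, on the selected rows, to obtain stationarity (Lapucci et al., 2021; Kanzow and Lapucci, 2023, Theorems 3.3 and 3.4).
3. Use convexity to pass from stationarity to local minimality (Lu and Zhang, 2013, Theorem 2.3).

We show that the first two parts can be omitted if the convexity argument of the third is applied at the iterates.

The ingredients of our proof are known. Lu and Zhang (2013, Section 4.1) combine the tangent inequality with the orthogonality of the thresholding error to study exact block minima for a *fixed* penalty parameter, as do Zhang et al. (2017, Theorem A.4). Reading both feasibility and optimality from an upper bound on loss plus penalty is the classical argument for penalty methods whose subproblems are solved *globally* (Nocedal and Wright, 2006, Theorem 17.1). Our contribution is the observation that the first idea supplies the bound needed by the second, even though PD solves its subproblems neither exactly nor globally.

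Section 2 describes the model, the algorithm and the argument. Section 3 examines a misprint in the hypothesis of the original theorem, and Section 4 concludes. Appendix A contains the formal statements and complete proofs, which use none of the cited results.

## 2. Analyzing Sparse Group Logistic Regression

We fix the notation, identify the one property of the algorithm that the proof uses, and then state the inequality behind the theorem.

### 2.1. The Model

The data are labels $b_s\in\{-1,+1\}$ and feature matrices $Z^s\in\mathbb R^{M\times T}$ for subjects $s=1,\dots,N$. We write

- $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean (Frobenius) inner product and norm,
- $W^j$ for row $j$ of a matrix $W$, and $\operatorname{supp}W:=\{j:W^j\neq0\}$,
- $\mathcal X:=\{W\in\mathbb R^{M\times T}:|\operatorname{supp}W|\le r\}$, where $1\le r\le M$, and
- $\theta(y):=\log(1+e^{-y})$.

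The problem is

$$\min_{v\in\mathbb R,\;W\in\mathcal X} l(v,W),\qquad l(v,W):=\frac1N\sum_{s=1}^N\theta\big(b_s(\langle W,Z^s\rangle+v)\big).\tag{1}$$

The loss $l$ is smooth, and it is convex because $\theta''>0$.

### 2.2. Approximating the Solution by Penalty Decomposition

PD starts from $(v_{\rm init},W_{\rm init})\in\mathbb R\times\mathcal X$ and uses the penalty parameters $\varrho_p=\varrho_0\sigma^p$, where $\varrho_0>0$ and $\sigma>1$. Iteration $p$ has three steps.

**Step 1 - Form the penalty function.** With an unconstrained copy $Y$ of $W$, set

$$q_{\varrho_p}(v,Y,W):=l(v,Y)+\frac{\varrho_p}{2}\|Y-W\|^2.$$

**Step 2 - Run Block Coordinate Descent (BCD).** Each sweep of BCD first minimizes $q_{\varrho_p}$ over $(v,Y)$. It then forms $W$ by keeping $r$ rows of $Y$ of largest norm, with ties broken arbitrarily, and setting the other rows to zero. The output $(v_p,Y_p,W_p)$ of the last sweep therefore satisfies

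$$W_p\in\mathcal X\qquad\text{and}\qquad W_p^j=Y_p^j\quad\text{for all }j\in\operatorname{supp}W_p.\tag{2}$$

**Step 3 - Choose the next starting point.** The next run of BCD starts from $W_p$ unless

$$\inf_{v,Y}q_{\varrho_{p+1}}(v,Y,W_p)>l(v_{\rm init},W_{\rm init}),\tag{3}$$

in which case it *restarts* from $W_{\rm init}$.

The convergence theorem concerns the infinite sequence generated by these steps. It assumes that the gradient errors vanish, *i.e.*,

$$g_p:=\nabla_{(v,Y)}\,q_{\varrho_p}(v_p,Y_p,W_p)=\nabla l(v_p,Y_p)+\varrho_p\,(0,\,Y_p-W_p)\;\longrightarrow\;0.\tag{4}$$

Section 3 relates Eq. (4) to the printed form of this assumption.

### 2.3. Convergence Properties

Let $(v^*,Y^*,W^*)$ be an accumulation point for which $W^*$ has exactly $r$ nonzero rows. All feasible matrices near $W^*$ have these same nonzero rows. By Eq. (2), they are orthogonal to $Y_p-W_p$ whenever $W_p$ is itself near $W^*$. For any such matrix $X$ and any $u\in\mathbb R$, the tangent inequality of $l$ at $(v_p,Y_p)$ thus becomes

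$$l(u,X)\;\ge\;l(v_p,Y_p)+\varrho_p\|Y_p-W_p\|^2+o(1)$$

along the convergent subsequence. The left side does not depend on $p$, which forces both $Y^*=W^*$ and $l(u,X)\ge l(v^*,W^*)$. Theorem A.1 gives the details.

The proof of Zhang et al. (2017) takes $W_p$ to be the output of BCD, as we do. Their description of the algorithm, however, overwrites the recorded matrix by $W_{\rm init}$ at a restart. Corollary A.2 shows that the theorem also holds under that convention, a case that the original proof does not treat.

## 3. Testing the Accuracy Assumption

As printed, Eq. (A.13) of Zhang et al. (2017) bounds only $\partial q_{\varrho_p}/\partial v$. Their proof uses it as a bound on $\partial q_{\varrho_p}/\partial Y$ (see their Eq. (A.14)). The derivative in $v$ does not depend on $W$, so it is zero after every sweep of Step 2. The hypothesis they use is therefore exactly Eq. (4), which is also the hypothesis of Lu and Zhang (2013). The following example shows that this reading is necessary: with a bound on the derivative in $v$ alone, the statement is false.

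### 3.1. Setup

Let $N=M=2$, $T=r=1$, $b_1=-b_2=1$ and $Z^1=-Z^2=a:=(1,\tfrac12)^{\mathsf T}$, so that

$$l(v,W)=\tfrac12\theta(\langle a,W\rangle+v)+\tfrac12\theta(\langle a,W\rangle-v).$$

Start from $v_{\rm init}=0$ and $W_{\rm init}=0$. Stop BCD by the rule in Eq. (11) of Zhang et al. (2017), which is met whenever no entry changes by more than a fixed $\epsilon_{BCD}>0$ between consecutive sweeps. Take $\varrho_0=1/\epsilon_{BCD}$.

### 3.2. Results

Consider a sweep that starts from $W=(w,0)^{\mathsf T}$ with $w\ge0$. Since $l$ is even and strictly convex in $v$, the minimizer has $v=0$. It also satisfies

$$Y=W+ta,\qquad t=-\theta'(\langle a,Y\rangle)/\varrho_p\in(0,1/\varrho_p).$$

The sweep therefore ends at $W=(w+t,0)^{\mathsf T}$. Consecutive sweeps differ by less than $1/\varrho_p\le\epsilon_{BCD}$ in every entry, so BCD stops after at most two sweeps. No restart occurs, because the left side of Eq. (3) is at most $l(0,W_p)<l(0,0)$.

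The first entry of $W_p$ thus increases and is bounded by $2\sum_p1/\varrho_p<\infty$. Hence the iterates converge to $(0,W^*,W^*)$, where $W^*=(w^*,0)^{\mathsf T}$ and $w^*>0$. The limit has exactly $r$ nonzero rows, and $\partial q_{\varrho_p}/\partial v=0$ at every iterate. Yet $(0,W^*)$ is not a local minimum point, since $l(0,(w,0)^{\mathsf T})=\theta(w)$ is strictly decreasing.

## 4. Conclusion

We proved the local minimality theorem for group cardinality constrained PD by comparing the iterates directly with a fixed feasible point. One convexity inequality replaces the separate arguments for feasibility, stationarity and sufficiency. The proof assumes neither bounded level sets nor convergence of the whole sequence, and it gives an explicit neighborhood on which the limit is optimal.

The proof of Theorem A.1 never takes a limit of $\nabla l$. It therefore applies unchanged to every finite convex loss, such as the hinge loss, once $\nabla l(v_p,Y_p)$ in Eq. (4) is replaced by a subgradient.

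## Appendix A

**Theorem A.1** (Zhang et al., 2017, Theorem A.8). *Let $(v_p,Y_p,W_p)$ be generated by PD or, more generally, be any sequence satisfying Eq. (2). Assume Eq. (4), with $0<\varrho_p\to\infty$. If $(v^*,Y^*,W^*)$ is an accumulation point and $W^*$ has exactly $r$ nonzero rows, then $Y^*=W^*$ and $(v^*,W^*)$ is a local minimum point of Eq. (1).*

**Proof.** Define

$$S:=\operatorname{supp}W^*,\qquad \mathcal N:=\Big\{X\in\mathcal X:\ \|X-W^*\|<\min_{j\in S}\|(W^*)^j\|\Big\}.$$

The set $\mathcal N$ is a neighborhood of $W^*$ in $\mathcal X$. Each of its members is nonzero in the $r$ rows of $S$, and hence zero in all other rows.

Fix $u\in\mathbb R$ and $X\in\mathcal N$, and let $p\to\infty$ along a subsequence converging to $(v^*,Y^*,W^*)$. Eventually $W_p\in\mathcal N$. Then $W_p-X$ vanishes outside $S$, while $Y_p-W_p$ vanishes on $S$ by Eq. (2), so these two matrices are orthogonal. Convexity, the definition of $g_p$, and this orthogonality together with $g_p\to0$ give, in turn,

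$$\begin{aligned}
l(u,X)-l(v_p,Y_p)&\ge\big\langle\nabla l(v_p,Y_p),\,(u-v_p,\,X-Y_p)\big\rangle\\
&=\varrho_p\langle Y_p-W_p,\,Y_p-X\rangle+\big\langle g_p,\,(u-v_p,\,X-Y_p)\big\rangle\\
&=\varrho_p\|Y_p-W_p\|^2+o(1).
\end{aligned}$$

The left side converges to the finite number $l(u,X)-l(v^*,Y^*)$. Since $\varrho_p\to\infty$, we get $Y^*=W^*$. Since $\varrho_p\|Y_p-W_p\|^2\ge0$, we then get $l(u,X)\ge l(v^*,W^*)$. ∎

**Corollary A.2.** *For PD, Theorem A.1 remains true if at every restart $W_p$ is replaced by $W_{\rm init}$, both in the sequence and in Eq. (4).*

**Proof.** Take a subsequence converging to $(v^*,Y^*,W^*)$. If infinitely many of its indices are not restarts, apply Theorem A.1 to those indices. Otherwise we may assume that all of them are restarts, so that $W_p=W_{\rm init}=W^*$. Let $B_p$ be the overwritten output of BCD, which keeps $r$ largest rows of $Y_p$. Let $S$ and $\mathcal N$ be as above.

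Write $\nabla l(v^*,Y^*)=(c,G)$. Eq. (4) gives $c=0$ and $\varrho_p(Y_p-W^*)\to-G$. Thus $Y^*=W^*$, and $v^*$ minimizes the convex function $l(\cdot,W^*)$. The restart test, Eq. (3), now yields

$$l(v^*,W^*)\le l(v_{\rm init},W_{\rm init})<q_{\varrho_{p+1}}(v^*,B_p,B_p)=l(v^*,B_p).$$

As $Y_p\to W^*$, the $r$ largest rows of $Y_p$ are eventually those in $S$. Hence $\varrho_p(B_p-W^*)\to-G_S$, where $G_S$ is $G$ with the rows outside $S$ set to zero. By differentiability of $l$,

$$0\le\lim\varrho_p\big(l(v^*,B_p)-l(v^*,W^*)\big)=-\langle G,G_S\rangle=-\|G_S\|^2,$$

so $G_S=0$. For $u\in\mathbb R$ and $X\in\mathcal N$, the matrix $X-W^*$ vanishes outside $S$. Convexity therefore gives

$$l(u,X)\ge l(v^*,W^*)+\langle G,X-W^*\rangle=l(v^*,W^*).\qquad∎$$
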